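\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}_\beta}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf How Far Does Posterior Normality Extend for an Individual Coordinate in Sparse Linear Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the sparse linear model $Y=Xb+\epsilon$, Yang~\cite{yang} constructed a prior under which the posterior of one coordinate $b_1$ is asymptotically normal, with an efficient center and variance $1/|X_1|^2$. Her theorem needs two conditions on the design and the sparsity condition $s^*\log p=o(\sqrt n)$. We ask how much further the \emph{shape} survives, under the same prior, when the center is left free. Under the two design conditions alone it goes no further. For $p=\lceil n^\alpha\rceil$ with $\alpha>1$, non-normal limits appear as soon as $s^*\log p$ is of order $\sqrt n$. When $\sqrt n\ll s^*\log p\ll n$, every convolution $\N(0,1)*\nu$ is a limit. The restricted eigenvalue constant in these examples depends only on $\alpha$ and the prior. On the other hand, if the inactive columns are weakly correlated with the active ones, as in a typical Gaussian design, the posterior keeps its normal shape and its variance for $s^*\log p=o(n^{2/3})$, with no condition on signal strength. The exponent $2/3$ is sharp for this class: for $n^{2/3}\ll s^*\ll n/\log p$ the conclusion can fail even when the inactive columns are orthogonal to the active ones.
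\end{abstract}

\section{Introduction.}

We work in the Gaussian linear model
\begin{equation}\label{model}
Y=Xb+\epsilon,\qquad \epsilon\sim\N(0,I_n),
\end{equation}
with a fixed $n\times p$ design whose columns are $X_1,\dots,X_p$. The data have law $\Pb$, where the true vector $\beta$ has at most $s^*\geq1$ nonzero entries. We write $|\cdot|$ for the Euclidean norm, $L=\log p$ and $\lambda_n=\sqrt{L/n}$. Throughout the paper,
\[
p>n,\qquad s^*L=o(n),\qquad |X_1|=O(\sqrt n).
\]

Under a sparse prior, the posterior of $b$ is approximately a random mixture of normals indexed by submodels (Castillo et al.~\cite[Theorem 6]{csv}). Yang~\cite{yang} showed that the mixture can be invisible in the marginal of one coordinate. She put a diffuse prior in the direction of $X_1$ and a prior of the type of Gao et al.~\cite{gvz} on the rest, and made the following assumptions.

\begin{assumption}\label{a1}
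The numbers $\gamma_j=X_1^TX_j/|X_1|^2$ satisfy $\max_{j\geq2}|\gamma_j|\leq c_1\lambda_n$.
\end{assumption}

\begin{assumption}\label{a2}
For constants $c_2,c'>0$, we have $|Xb|\geq c'\sqrt n\,|b_J|$ whenever $|J|\leq3s^*$ and $|b_{J^c}|_1\leq c_2|b_J|_1$.
\end{assumption}

\begin{assumption}\label{a3}
$s^*L=o(\sqrt n)$.
\end{assumption}

Every posterior below comes from her prior, which is recalled in Section~\ref{sec:prior}. It has a dimension penalty $D$, a slab parameter $\eta$ and a variance $\sigma_n^2$. We fix $\eta>0$ and $D\geq D_0$, where $D_0$ is a large absolute constant, and we suppose $n\sigma_n^2\to\infty$.

\begin{theorem}[{\cite[Theorem 2]{yang}}]\label{th:yang}
Under Assumptions~\ref{a1}--\ref{a3}, and for $\sigma_n$ large enough, the posterior law of $|X_1|(b_1-\hat\beta_1)$ converges weakly to $\N(0,1)$ in $\Pb$-probability. Here $\hat\beta_1=\beta_1+X_1^T\epsilon/|X_1|^2+o_p(n^{-1/2})$.
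\end{theorem}

The theorem asserts two things: the posterior has an efficient center, and it has a normal shape with variance $1/|X_1|^2$. For the center, Assumption~\ref{a3} is a familiar barrier. It controls the bias of the estimator of Zhang and Zhang~\cite{zz}. For random designs with unknown covariance, Cai and Guo~\cite{cg} showed that confidence intervals cannot have length $O(n^{-1/2})$ when $s^*L\gg\sqrt n$. A bias only translates a distribution, however, so such arguments say nothing about the shape.

\medskip

The closest later work is that of Castillo, L'Huillier, Ray and Travis~\cite{clrt}, who extend Theorem~\ref{th:yang} to spike-and-slab priors, variational approximations and several coordinates. Wu et al.~\cite{wny} and Chen et al.~\cite{cfl} de-bias the posterior in other ways. These results establish center and shape together, so they stop where the center fails. Lee et al.~\cite{ldm} and S\'aenz and Sur~\cite{ss} study the shape of posterior marginals in different regimes, in which the posterior does not contract.

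\medskip

Our aim is to find out how far Assumption~\ref{a3} can be relaxed if only the shape is required. One might expect a great deal of room. Biases from $s^*$ coordinates add up linearly, whereas independent posterior fluctuations would add up only like $\sqrt{s^*}$. Our main result shows that in general there is no room at all.

\begin{theorem}\label{th:any}
Fix $\alpha>1$ and $c_1,c_2>0$, and let $p=\lceil n^\alpha\rceil$. Suppose that $s^*L/\sqrt n\to\tau\in(0,\infty]$. Let $\nu$ be any probability distribution on $\R$ that is concentrated on $[-c_1\tau,c_1\tau]$. Then there are designs that satisfy Assumptions~\ref{a1} and~\ref{a2} for large $n$, with $c'$ depending only on $(\alpha,D)$, and $s^*$-sparse vectors $\beta$, for which
\[
\left\|\mathcal L\left(|X_1|(b_1-\hat\beta_1)\,\big|\,Y\right)-\N(0,1)*\nu\right\|_{TV}\to0\quad\text{in }\Pb\text{-probability},
\]
where $\hat\beta_1=\beta_1+X_1^T\epsilon/|X_1|^2$.
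\end{theorem}

For every $\tau>0$, a two-point $\nu$ gives a limit that no recentering or rescaling makes normal. For $\tau=\infty$ the list of limit shapes is complete, because the posterior is always a Gaussian convolution; see~\eqref{split}.

\medskip

The example uses inactive columns that imitate the active ones. Without them there is a second threshold. Let $W$ be the matrix $(X_2,\dots,X_p)$ projected orthogonally to $X_1$, and let $P_S$ project onto the span of its columns in $S$. With $J=\{j\geq2:\beta_j\neq0\}$, define the canonical correlation
\[
\rho_n=\max\left\{\|P_JP_K\|_{op}:\ K\subset\{2,\dots,p\}\setminus J,\ |K|\leq2s^*\right\}.
\]

\begin{theorem}\label{th:shape}
Under Assumptions~\ref{a1} and~\ref{a2}, the posterior of $b_1$ contracts around its median $\tilde b_1$ at rate $(1+R_n)/\sqrt n$, where
\[
R_n=\frac{(s^*L)^{3/4}+\rho_n^2\,s^*L}{\sqrt n}.
\]
If $s^*L=o(n^{2/3})$ and $\rho_n^2s^*L=o(\sqrt n)$, then
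\begin{equation}\label{shape}
\left\|\mathcal L\left(|X_1|(b_1-\tilde b_1)\,\big|\,Y\right)-\N(0,1)\right\|_{TV}\to0\quad\text{in }\Pb\text{-probability}.
\end{equation}
\end{theorem}

The nonzero $\beta_j$ may have any size, and the active columns may be correlated with each other in any way that Assumption~\ref{a2} permits. For a typical Gaussian design the condition on $\rho_n$ is automatic. Between the two thresholds the posterior then has the shape given by Theorem~\ref{th:yang} for every sparse $\beta$, including those at which its credible intervals almost never cover (Corollary~\ref{cor}). The exponent $2/3$ in Theorem~\ref{th:shape} cannot be raised.

\begin{theorem}\label{th:sharp}
Fix $c_1,c_2>0$ and suppose that $s^*/n^{2/3}\to\infty$. There are designs that satisfy Assumptions~\ref{a1} and~\ref{a2} for large $n$, with $c'=1/16$, and $s^*$-sparse vectors $\beta$ with $\rho_n=0$, such that the following holds. For every $\ell_n=o\big((s^*)^{3/4}/n\big)$, the largest posterior probability of an event $\{|b_1-x|\leq\ell_n\}$, $x\in\R$, tends to zero in $\Pb$-probability. In particular, the posterior does not contract at rate $n^{-1/2}$ around any center.
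\end{theorem}

\begin{remark}
In both examples all columns have length between $\sqrt n/2$ and $2\sqrt n$. The prior is fixed before the design is chosen, and the constant $c'$ of Theorem~\ref{th:any} is of order $D^{-1/2}$. Theorem~\ref{th:yang} holds for every $c'>0$ with the same $D$, by~\eqref{crude} below. Theorems~\ref{th:shape} and~\ref{th:sharp} locate the second threshold between $n^{2/3}/\log p$ and $n^{2/3}$. We do not close this logarithmic gap, and we do not claim that $2/3$ is sharp for Gaussian designs.
\end{remark}

\section{The prior and what shapes its posterior.}

\subsection{The prior.}\label{sec:prior}

Put $b_1^*=b_1+\sum_{j\geq2}\gamma_jb_j$ and
\[
V=W/|X_1|,\qquad\theta=|X_1|(b_2,\dots,b_p),\qquad\mu=V\theta,\qquad T=\gamma^T\theta .
\]
The true values of $\theta$ and $\mu$ are $\theta^0$ and $\mu^0$. Let $Z_k$ be the family of sets of $k$ linearly independent columns of $V$. Under the prior of~\cite{yang}, $b_1^*\sim\N(0,\sigma_n^2)$, and $\theta$ is drawn independently of it in three steps.
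\begin{enumerate}
\item Draw $k\geq0$ with probability proportional to $p^{-Dk}$, among those $k$ with $Z_k\neq\emptyset$.
\item Draw the support $S$ uniformly from $Z_k$.
\item Draw $\mu$ from the density $f_ke^{-\eta|\mu|}$ on the span of $V_S$, where
$f_k=\sqrt\pi\,\big(\tfrac{\eta}{2\sqrt\pi}\big)^k/\Gamma(\tfrac{k+1}2)$.
\end{enumerate}
We write $\Pi_Y$ for posterior probabilities and expectations. The likelihood factorizes, so under $\Pi_Y$
\begin{equation}\label{split}
|X_1|b_1=|X_1|b_1^*-T,\qquad |X_1|b_1^*\sim\N\left(\sigma_*^2\frac{X_1^TY}{|X_1|},\sigma_*^2\right)\text{ independently of }T,
\end{equation}
where $\sigma_*^2=\sigma_n^2|X_1|^2/(1+\sigma_n^2|X_1|^2)\to1$. All our results are therefore statements about the posterior of $T$. We will use the fact that convolution with $\N(0,1)$ turns weak convergence into convergence in total variation.

\medskip

From now on $n$ is large. Since $|Vx|^2=|\sum_{j\geq 2}x_jX_j|^2/|X_1|^2-(\gamma^Tx)^2$, Assumptions~\ref{a1} and~\ref{a2} give a constant $\kappa>0$ with
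\begin{equation}\label{kappa}
|Vx|\geq\kappa|x|\quad\text{whenever }|x|_0\leq3s^*.
\end{equation}
In particular $|Z_k|=\binom{p-1}k$ for $k\leq3s^*$.

The posterior probability of $S$ is proportional to $w(S)=w_{|S|}(|P_SY|^2)$, where
\[
w_k(Q)=a_ke^{Q/2}\psi_k(\sqrt Q),\qquad a_k=\frac{p^{-Dk}(2\pi)^{k/2}f_k}{|Z_k|},\qquad\psi_k(|x|)=\E e^{-\eta|x+N_k|},
\]
and $N_k\sim\N(0,I_k)$.

\begin{lemma}\label{lem:ratio}
If $k,k'\leq3s^*$ and $Q-Q'\leq\Delta_1-\Delta_2$ with $\Delta_1,\Delta_2\geq0$, then
\[
\log\frac{w_k(Q)}{w_{k'}(Q')}\leq\Delta_1-\frac{\Delta_2}4+\eta^2-DL(k-k')_++(D+2)L(k'-k)_+ .
\]
\end{lemma}

\begin{proof}
The triangle inequality shows that $\log\psi_k$ is $\eta$-Lipschitz and that $e^{-\eta}\leq\psi_{k+1}/\psi_k\leq1$. For $k<3s^*$ the ratio $a_{k+1}/a_k$ is of order $p^{-D-1}\sqrt{k+1}$, so
\begin{equation}\label{ak}
e^\eta p^{-D-2}\leq a_{k+1}/a_k\leq p^{-D}.
\end{equation}
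This accounts for the change of dimension. The change of $Q$ contributes at most
\[
\tfrac12(Q-Q')+\eta|Q-Q'|^{1/2}\leq\tfrac12(Q-Q')+\tfrac14|Q-Q'|+\eta^2\leq\Delta_1-\tfrac14\Delta_2+\eta^2.\qedhere
\]
\end{proof}

The next lemma is a version of the contraction theorem of Gao et al.~\cite{gvz}. We include a proof to show that $D_0$ does not depend on the design.

\begin{lemma}\label{lem:contract}
If $|\theta^0|_0\leq s$ and $1\leq s\leq s^*$, then $\E\,\Pi_Y|\mu-\mu^0|^2=O(sL)$ and
\[
\E\,\Pi_Y\left\{|S|>2s\ \text{ or }\ |\mu-\mu^0|^2>9DsL\right\}\to0 .
\]
The same is true if $|Z_k|$ is replaced by $\binom{p-1}k$ in the prior weights for every $k$.
\end{lemma}

\begin{proof}
Let $\Xi=\max_S(|P_{S\cup J}\epsilon|^2-8|S|L)\geq0$. We have $\E e^{\Xi/4}\leq\sum_S2^{(|S|+s)/2}p^{-2|S|}\leq2^{s/2+1}$, so $\E\,\Xi\leq5s$. With $h=\mu-\mu^0$, the likelihood is proportional to $\exp(\ip\epsilon h-|h|^2/2)$. On a model of size $k$,
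\[
\ip\epsilon h\leq2\Xi+16kL+|h|^2/8,\qquad-\eta|\mu|\leq-\eta|\mu^0|+2\eta^2+|h|^2/8 .
\]
Using only $|Z_k|\geq1$, we bound the unnormalized posterior integral of $\exp(|h|^2/8+(D-18)|S|L)$ by
\[
e^{2\Xi-\eta|\mu^0|+2\eta^2}\sum_{k\geq0}p^{-k}f_k(8\pi)^{k/2}\leq2e^{2\Xi-\eta|\mu^0|+2\eta^2}.
\]
By Jensen's inequality and~\eqref{ak}, the model $J$ contributes at least $p^{-(D+2)s}e^{-\eta|\mu^0|}$ to the normalizing constant. Hence
\[
\Pi_Y\exp\left(|h|^2/8+(D-18)|S|L\right)\leq2\exp\left(2\eta^2+2\Xi+(D+2)sL\right).
\]
Jensen's inequality gives the first claim, and Markov's inequality gives the second.
\end{proof}

Together with~\eqref{kappa}, the lemma shows that
\begin{equation}\label{crude}
|T-\gamma^T\theta^0|\leq c_1\lambda_n|\theta-\theta^0|_1=O(s^*L/\sqrt n)
\end{equation}
with posterior probability tending to one. This is the bound behind Theorem~\ref{th:yang}.

\medskip

We also need the slab as a scale mixture:
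\begin{equation}\label{scale}
e^{-\eta|\mu|}=\E e^{-\zeta|\mu|^2/2},\qquad\zeta=\eta^2/N_1^2 .
\end{equation}
Given $(Y,S,\zeta)$, the vector $\mu$ is normal with mean $P_SY/(1+\zeta)$ and covariance $P_S/(1+\zeta)$. So if $P$ projects onto a subspace of the span of $V_S$,
\begin{equation}\label{within}
\Pi_Y\left(|P\mu|^2\,\big|\,S\right)\leq|PY|^2+\operatorname{rank}P .
\end{equation}

\subsection{Why can the shape outlast the center?}

The posterior variance of $\mu$ in a fixed direction is a derivative of the posterior mean with respect to the noise. The mean stays within $O(\sqrt{s^*L})$ of the truth, so this derivative is $O(\sqrt{s^*L})$ on average. Contraction alone would give only $O(s^*L)$. The idea that a random field suppresses fluctuations in this way comes from statistical mechanics; see Aizenman and Wehr~\cite{aw} and Chatterjee~\cite{ch}.

\begin{proof}[Proof of Theorem~\ref{th:shape}]
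Write $s=s^*$. By~\eqref{split}, it is enough to find $t(Y)$ with $T-t(Y)=O_p(R_n)$ under the joint law of $Y$ and a posterior draw. If $\rho_n>1/2$ this follows from~\eqref{crude}, so assume $\rho_n\leq1/2$.

Let $u$ be the vector in the span of $V_J$ with $V_J^Tu=\gamma_J$. By~\eqref{kappa}, $|u|\leq c_1\lambda_n\sqrt s/\kappa$. With $K=S\setminus J$,
\begin{equation}\label{Tdec}
T=\ip u\mu+\left(\gamma_K^T\theta_K-\ip u{V_K\theta_K}\right).
\end{equation}

\emph{The first term.} Let $\bar\mu(Y)=\Pi_Y\mu$. The derivative of $t\mapsto\ip u{\bar\mu(Y+tu)}$ is the posterior variance of $\ip u\mu$ given the data $Y+tu$. It is nonnegative, so Gaussian integration by parts is justified by Tonelli's theorem. With Lemma~\ref{lem:contract} we get
\[
\E\operatorname{Var}(\ip u\mu\mid Y)=\E\ip u\epsilon\ip u{\bar\mu-\mu^0}\leq|u|^2\left(\E|\bar\mu-\mu^0|^2\right)^{1/2}=O\left((sL)^{3/2}/n\right).
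\]

\emph{The second term.} By a union bound we may assume that $|P_B\epsilon|^2\leq8|B|L$ for all sets $B$. By Lemma~\ref{lem:contract} we may restrict attention to models with $|S|\leq2s$ and $|(I-P_S)\mu^0|^2\leq9DsL$.

Put $S_1=S\cap J$. For $x$ in the span of $V_J$ and $y$ in the span of $V_K$,
\begin{equation}\label{angle}
|x-y|^2\geq(1-\rho_n^2)\max(|x|^2,|y|^2)\geq\tfrac34\max(|x|^2,|y|^2).
\end{equation}
It follows that $|(I-P_{S_1})\mu^0|^2\leq12DsL$. So $z=(I-P_{S_1})\mu^0-P_{S_1}\epsilon$, which lies in the span of $V_J$, has $|z|^2=O(sL)$. Again by~\eqref{angle}, each unit vector in the range of $P_S-P_{S_1}$ equals $(I-P_{S_1})y$ for some $y$ in the span of $V_K$ with $|y|^2\leq4/3$. Therefore
\begin{equation}\label{gain}
|(P_S-P_{S_1})Y|^2\leq\tfrac43|P_K\epsilon+P_Kz|^2\leq22|K|L+C_1\rho_n^2sL
\end{equation}
for a constant $C_1$.

For $|K|>C_1\rho_n^2s$, Lemma~\ref{lem:ratio} now gives $w(S)\leq e^{\eta^2}p^{-(D-23)|K|}w(S_1)$. Summing over $S_1$ and $K$, we see that these models have posterior probability at most $e^{\eta^2}\sum_{k\geq1}p^{-(D-24)k}\to0$.

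For the remaining models, \eqref{within}, \eqref{angle} and~\eqref{gain} give
\[
\Pi_Y\left(|V_K\theta_K|^2\,\big|\,S\right)\leq\tfrac43\,\Pi_Y\left(|(P_S-P_{S_1})\mu|^2\,\big|\,S\right)=O(\rho_n^2sL).
\]
The second term of~\eqref{Tdec} is at most $(c_1\lambda_n\sqrt{|K|}/\kappa+\rho_n|u|)\,|V_K\theta_K|$ in absolute value, which is $O_p(\rho_n^2sL/\sqrt n)$. So $t(Y)=\ip u{\bar\mu}$ has the required property.
\end{proof}

We quote a bound of Raskutti, Wainwright and Yu~\cite[Theorem 1]{rwy}. If $U$ is an $n'\times p'$ matrix of independent $\N(0,1)$ variables, then with probability tending to one as $n'\to\infty$,
\begin{equation}\label{rwy}
|Ux|/\sqrt{n'}\geq\tfrac14|x|-9\sqrt{(\log p')/n'}\,|x|_1\quad\text{for all }x .
\end{equation}

\begin{corollary}\label{cor}
Let $X$ have independent $\N(0,1)$ entries and let $s^*L=o(n^{2/3})$. For $X$ in a set of probability tending to one, \eqref{shape} holds uniformly over all $s^*$-sparse $\beta$. If also $s^*L/\sqrt n\to\infty$, then for each such $X$ there is an $s^*$-sparse $\beta$ at which equal-tailed credible intervals of any fixed level have coverage tending to zero.
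\end{corollary}

\begin{proof}
Write $s=s^*$. Given $X_1$, the $\gamma_j$ are independent $\N(0,|X_1|^{-2})$, and $W$ is a standard Gaussian matrix in $n-1$ dimensions. So, with probability tending to one, Assumption~\ref{a1} holds with $c_1=2$, at least $s$ of the $\gamma_j$ exceed $\lambda_n/2$, and Assumption~\ref{a2} holds by~\eqref{rwy}.

The singular values of an $n'\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt{n'}$ except with probability $2e^{-t^2/2}$~\cite{ds}. By a union bound we may assume that all submatrices of $V$ with at most $3s$ columns have singular values $1+O(\sqrt{sL/n})$. Then $\|P_SP_{S'}\|_{op}\leq\bar\rho=O(\sqrt{sL/n})$ for all disjoint $S,S'$ of total size at most $3s$. As $\bar\rho^2sL=o(n^{1/3})$, Theorem~\ref{th:shape} applies to every sequence of $s$-sparse vectors.

Now take $\beta_1=0$, and let $\theta^0_j=\sqrt L$ on a set $J$ of $s$ indices with $\gamma_j\geq\lambda_n/2$. Split $\mu^0$ over $J\cap S$ and $J\setminus S$. On the noise event of the last proof, this gives $|P_SY|^2\leq36|S|L+12\bar\rho^2sL$ for $|S|\leq2s$. Comparison with the empty model through Lemma~\ref{lem:ratio} shows that $|S|\leq12\bar\rho^2s$ with posterior probability tending to one. By~\eqref{kappa} and~\eqref{within}, $T=O_p(\bar\rho^2sL/\sqrt n)=o_p(1)$. But $X_1^TY/|X_1|=\gamma^T\theta^0+O_p(1)$ and $\gamma^T\theta^0\geq sL/(2\sqrt n)\to\infty$. The claim follows from~\eqref{split}.
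\end{proof}

\subsection{What does it take to break the shape?}

We describe the two constructions informally before giving the proofs. For Theorem~\ref{th:any} the posterior must hesitate between explanations of the signal that differ in about $\sqrt n/L$ variables. Between two fixed models of this kind the noise decides, since their log likelihood ratio has a diverging standard deviation. We therefore replace each model by a family of exponentially many, and average the noise out within each family. Each member is a ring of columns with links that cancel between neighbors, and the links prevent the families from mixing. The averaging is proved by a second moment argument like the one for directed polymers in weak disorder~\cite{bo}.

\medskip

For Theorem~\ref{th:sharp} we give the active columns a small common negative correlation. The inclusion indicators then resemble a Curie--Weiss model in a random field. Such models have unusually large fluctuations at critical points~\cite{en,ap}. We choose $\beta$ so that the free energy is flat over a whole interval.

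\medskip

Both designs are assembled with the following lemma.

\begin{lemma}\label{lem:design}
(a) Let the columns of $U$ be at most $3p$ independent uniform unit vectors in a subspace of dimension at least $n/2$. With probability tending to one, $|Ux|\geq|x|/8-O(\lambda_n)|x|_1$ for all $x$.

(b) Let $e_*$ be a unit vector orthogonal to the columns of a matrix $V$. Suppose that $|Vx|\geq c|x|-O(\lambda_n)|x|_1$ for all $x$, where $0<c\leq1$, and that $\max_j|\gamma_j|\leq c_1\lambda_n$. Then the design
\[
X_1=\sqrt n\,e_*,\qquad X_j=\sqrt n\,(V_j+\gamma_je_*)
\]
has the given $V$ and $\gamma$. For every fixed $c_2$ and large $n$, it satisfies Assumption~\ref{a2} with $c'=c/2$.
\end{lemma}

\begin{proof}
For (a), normalize the columns in~\eqref{rwy}. With probability tending to one, their lengths all lie in $[\sqrt{n'}/2,2\sqrt{n'}]$. For (b), note that $|Xb|^2/n=(b_1+\gamma^Tb_{-1})^2+|Vb_{-1}|^2$, so $|Xb|/\sqrt n\geq c|b|-O(\lambda_n)|b|_1$. On the cone of Assumption~\ref{a2}, $\lambda_n|b|_1\leq(1+c_2)\lambda_n\sqrt{3s^*}\,|b|=o(|b|)$.
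\end{proof}

\section{Proof of Theorem~\ref{th:any}.}

In this section $C$ and $C_0$ denote absolute constants. In particular they do not depend on $D$, or on the numbers $\delta$ and $A$ below. We draw the design at random and prove convergence in probability under the joint law of design and noise. Since total variation distance is bounded, Markov's inequality then yields a deterministic sequence of designs.

\subsection{The design.}

Fix an integer $m\geq2$ with $1/(m-1)<\alpha-1$, and put
\[
d=\lceil n^{1/(2m-2)}\rceil,\qquad G=\lceil L\rceil,\qquad s=m\left\lfloor\min(s^*,\sqrt nL^{-3/4})/m\right\rfloor .
\]
Then
\begin{equation}\label{sizes}
s\lambda_n\to0,\qquad sL/\sqrt n\to\tau,\qquad s\leq d^{m-1},\qquad Gsd^{m+1}=o(p).
\end{equation}
Choose $t_1,\dots,t_G$ with $|t_g|\leq2c_1sL/\sqrt n$ whose empirical distribution converges weakly to $\nu$. Truncated quantiles of $\nu$ will do. Let $\delta\leq1/10$ be a small positive constant, to be fixed in terms of $\alpha$, and let $A=8\sqrt{2D+2}/\delta$.

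\medskip

Take orthonormal vectors $e_*,e_0,e_1,\dots,e_s$, and let $E$ be their orthogonal complement. Put $u_i=e_0+e_i$ for $1\leq i\leq s$. We call $i$ a \emph{layer} and read layers modulo $s$. An \emph{atom} is a uniform random unit vector in $E$, and different atoms are independent.

For each \emph{family} $g\in\{1,\dots,G\}$, layer $i$ and word $x=(x_0,\dots,x_m)\in[d]^{m+1}$, the matrix $V$ has the column
\begin{equation}\label{column}
u_i+\delta\left(\xi_{g,i,(x_1,\dots,x_m)}-\xi_{g,i-1,(x_0,\dots,x_{m-1})}\right)+\frac\delta A\,v_{g,i,x},
\qquad\text{with }\ \gamma_j=-\frac{t_g}{As\sqrt L}.
\end{equation}
All the $\xi$'s and $v$'s are atoms. We call the three atoms in~\eqref{column} the right link, the left link and the private atom of the column.

Family $0$ is built in the same way from a one-letter alphabet, so it has one column in each layer. The remaining columns of $V$ are single atoms, which we call fillers. For family $0$ and for the fillers, $\gamma_j=0$. For use in the proof we also draw two spare atoms for each layer. There are at most $3p$ atoms in all.

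\medskip

Assumption~\ref{a1} holds because $A\geq2$. The coefficients of the atoms in $Vx$ have $\ell_2$ norm at least $(\delta/A)|x|$ and $\ell_1$ norm at most $|x|_1$. So Lemma~\ref{lem:design} gives a design that satisfies Assumption~\ref{a2} with $c'=\delta/(16A)$, with probability tending to one.

Let $\beta_1=0$, and let $\theta^0$ equal $A\sqrt L$ on family $0$ and zero elsewhere. The links cancel, and
\[
Y=A\sqrt L\sum_iu_i+\tilde\epsilon,\qquad\tilde\epsilon=\epsilon+\delta\sqrt L\sum_iv_{0,i}.
\]
Let $\mathcal F$ be generated by $\epsilon$ and the atoms of family $0$. It determines $Y$, and all other atoms are independent of it.

Let $\mathcal G$ be the event that Assumption~\ref{a2} holds, that $|\ip z{z'}|\leq4\lambda_n$ for all distinct atoms $z,z'$, and that $|\ip z{\tilde\epsilon}|\leq3\sqrt L$ whenever $z$ is an atom or one of the $u_i$. Union bounds and $s\lambda_n\to0$ show that its probability tends to one.

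\subsection{Rings and defective models.}

A \emph{configuration} $\omega=(\xi_i,v_i)_{i\leq s}$ is a list of $s$ pairs of unit vectors in $E$. It defines the vectors
\[
c_i=u_i+\delta(\xi_i-\xi_{i-1})+(\delta/A)v_i ,
\]
which need not be columns of $V$. Let $Q(\omega)$ be the squared length of the projection of $Y$ onto their span, and put $F(\omega)=w_s(Q(\omega))$. Let $\operatorname{dist}(\omega,\omega')$ be the number of layers in which two configurations differ.

Call $\omega$ \emph{admissible} if its $2s$ vectors have pairwise inner products at most $4\lambda_n$, and inner products with $\tilde\epsilon$ at most $3\sqrt L$, in absolute value. We work on the $\mathcal F$-measurable event, containing $\mathcal G$, that $\max_i|\ip{u_i}{\tilde\epsilon}|\leq3\sqrt L$ and that the atoms of family $0$ form an admissible configuration.

\begin{lemma}\label{lem:lip}
Let $\Lambda=p^{C_0\delta}$. For admissible $\omega$ and $\omega'$, we have $F(\omega)\leq\Lambda^{\operatorname{dist}(\omega,\omega')}F(\omega')$.
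\end{lemma}

Now let $S$ be a set of columns of $V$. Call a layer \emph{single} if it contains exactly one column of $S$. We count three kinds of defect:
\begin{itemize}
\item $k_1$ is $|S|$ minus the number of nonempty layers, so it counts fillers and surplus columns;
\item $k_2$ is the number of empty layers;
\item $k_3$ is the number of $i$ such that layers $i-1$ and $i$ are single, but the right link in layer $i-1$ is not the left link in layer $i$.
\end{itemize}
Put $k(S)=k_1+k_2+k_3$, and call $S$ a \emph{ring} if $k(S)=0$. A ring lies in one family. Family $0$ has one ring. The $d^s$ rings of a family $g\geq1$ correspond to the cyclic words $x\in[d]^s$, with layer $i$ using the word $(x_{i-m},\dots,x_i)$.

To each $S$ attach a configuration $\omega(S)$ as follows. In a nonempty layer, take the right link and the private atom of the first column of $S$ in that layer. In an empty layer, take the spare atoms. On $\mathcal G$ this configuration is admissible, and $w(S)=F(\omega(S))$ if $S$ is a ring.

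\begin{lemma}\label{lem:defect}
If $\delta$ is smaller than an absolute constant, then on $\mathcal G$ every $S$ with $|S|\leq2s$ satisfies
$w(S)\leq p^{-(D-C)k(S)}F(\omega(S))$.
\end{lemma}

We prove the two lemmas after finishing the proof of the theorem.

\subsection{The families receive equal weight.}

Fix $\delta=\delta(\alpha)$ so small that Lemma~\ref{lem:defect} applies and $\Lambda^m\leq\sqrt d$. Extend $F$ from the admissible configurations to all configurations by McShane's formula,
\[
\tilde F(\omega)=\inf\left\{\Lambda^{\operatorname{dist}(\omega,\omega')}F(\omega'):\ \omega'\text{ admissible}\right\}.
\]
This is an infimum of a lower semicontinuous function over a compact set, so it is measurable. Given $\mathcal F$, it is a fixed, positive and bounded function. By Lemma~\ref{lem:lip} it agrees with $F$ on admissible configurations, and it satisfies the inequality of that lemma for \emph{all} pairs. Let $M$ be its conditional mean, given $\mathcal F$, at a configuration of $2s$ fresh atoms.

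\medskip

\emph{Rings.} For $g\geq1$ let $\mathcal Z_g$ be the sum of $\tilde F(\omega(S))$ over the rings $S$ of family $g$. Its conditional mean is $d^sM$. For cyclic words $x$ and $x'$, let $O(x,x')$ be the number of $i$ for which they agree at all of the positions $i-m+1,\dots,i$. Their configurations $\omega,\omega'$ share atoms only in these layers. Replacing those layers of $\omega'$ by fresh atoms makes it independent of $\omega$, so
\[
\E\left(\tilde F(\omega)\tilde F(\omega')\mid\mathcal F\right)\leq\Lambda^{O(x,x')}M^2 .
\]
Let $x,x'$ be independent and uniform, and split $O(x,x')$ according to $i$ modulo $m$. This writes it as a sum of $m$ variables, each with law $\operatorname{Bin}(s/m,d^{-m})$. By H\"older's inequality and~\eqref{sizes},
\[
\frac{\E(\mathcal Z_g^2\mid\mathcal F)}{(d^sM)^2}\leq\left(1+\Lambda^md^{-m}\right)^{s/m}\leq\exp(d^{-1/2})\to1 .
\]
Consequently
\begin{equation}\label{equal}
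\frac1G\sum_{g=1}^G\left|\frac{\mathcal Z_g}{d^sM}-1\right|\to0\quad\text{in probability}.
\end{equation}
On $\mathcal G$, the ring of family $0$ has weight at most $\Lambda^sM=o(d^sM)$.

\medskip

\emph{Defective models.} Let $k(S)=k\geq1$. Call a layer $i\neq1$ \emph{regular} if layers $i-1$ and $i$ are single and share their link. Layer $1$ is never called regular. At most $k_1+k_2$ layers are not single. So at most $3k$ layers are irregular, and at most $4k$ columns of $S$ lie outside the regular layers.

Let $j(S)$ be the number of layers in which $\omega(S)$ uses atoms of family $0$. Replacing them by fresh atoms gives $\E(\tilde F(\omega(S))\mid\mathcal F)\leq\Lambda^{j(S)}M$. We claim that
\begin{equation}\label{count}
\sum_{S:\,k(S)=k}\Lambda^{j(S)}\leq p^{10k}d^s .
\end{equation}
There are at most $p^{3k}$ choices for the irregular layers, and at most $p^{4k}$ for the columns outside the regular layers. The irregular layers contribute at most $\Lambda^{3k}\leq p^{3k}$ to $\Lambda^{j(S)}$. Now fill in the regular layers in increasing order. If the preceding column belongs to a family $g\geq1$, there are $d$ choices, each contributing a factor $1$. If it belongs to family $0$, there is one choice, contributing $\Lambda\leq d$. This proves~\eqref{count}.

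By Lemma~\ref{lem:defect}, and since $D\geq D_0$,
\[
\E\Big(1_{\mathcal G}\sum_{|S|\leq2s,\ k(S)\geq1}w(S)\ \Big|\ \mathcal F\Big)\leq d^sM\sum_{k\geq1}p^{-(D-C-10)k}=o(d^sM).
\]
Models with $|S|>2s$ are negligible by Lemma~\ref{lem:contract}. Together with~\eqref{equal}, this shows that the posterior concentrates on the rings of the families $1,\dots,G$. It also shows that the posterior law of the family is within $o_p(1)$ of uniform in total variation.

\medskip

\emph{The law of $T$.} On a ring, $\sum_j\theta_j-As\sqrt L=\ip{e_0}{\mu-\mu^0}$, which is $O_p(\sqrt{sL})$ by Lemma~\ref{lem:contract}. So on a ring of family $g$,
\[
-T=t_g\left(1+O_p(s^{-1/2})\right)=t_g+o_p(1),
\]
where we used $|t_g|\leq2c_1L^{1/4}$. The posterior law of $-T$ therefore converges weakly to $\nu$ in probability. Finally $X_1^TY=X_1^T\epsilon$, and~\eqref{split} completes the proof of Theorem~\ref{th:any}.\qed

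\subsection{Proofs of the two lemmas.}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $\omega$ be admissible. Write the least squares coefficients of $Y$ on $c_1,\dots,c_s$ as $\hat\theta_i=A\sqrt L+h_i$. The normal equations read
\[
(I+\one\one^T+B)\,h=\Big(\Big\langle c_i,\ \tilde\epsilon-\delta\sqrt L\sum_lv_l\Big\rangle\Big)_{i\leq s},
\]
where $B$ is the Gram matrix of the vectors $c_i-u_i$. The absolute row sums of $B$ are at most $5\delta^2+O(s\lambda_n)\leq1/4$, and those of $(I+\one\one^T)^{-1}$ are at most $2$. Each entry on the right is at most $C\sqrt L$ in absolute value. Hence
\begin{equation}\label{hinf}
\max_i|h_i|\leq C\sqrt L .
\end{equation}
The residual is
\begin{equation}\label{resid}
r=\tilde\epsilon-\sum_ih_iu_i-\sum_iq_i,\qquad q_i=\delta(h_i-h_{i+1})\xi_i+(\delta/A)\hat\theta_iv_i ,
\end{equation}
and both coefficients in $q_i$ are at most $C\delta\sqrt L$ in absolute value.

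Let $\omega'$ be admissible and differ from $\omega$ on a nonempty set $\mathcal I$ of layers. Write $r=r_0-\sum_{i\in\mathcal I}q_i$. Using the same coefficients $\hat\theta$ with $\omega'$ leaves the residual $r_0-\sum_{i\in\mathcal I}q_i'$, where $q_i'$ has the same coefficients as $q_i$.

The layers outside $\mathcal I$ are common to the two admissible configurations. So $|\ip{r_0}z|\leq4\sqrt L$ for every vector $z$ that either configuration has in a layer of $\mathcal I$. Also, $\sum_{\mathcal I}q_i$ and $\sum_{\mathcal I}q_i'$ have squared length at most $C\delta^2L|\mathcal I|$. The squared lengths of both residuals are therefore within $C\delta L|\mathcal I|$ of $|r_0|^2$. Optimizing the coefficients for $\omega'$ can only shorten its residual, so $Q(\omega)-Q(\omega')\leq C\delta L|\mathcal I|$. Now apply Lemma~\ref{lem:ratio}, noting that $\eta^2\leq\delta L$ for large $n$.
\end{proof}

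\begin{proof}[Proof of Lemma~\ref{lem:defect}]
We may assume $k=k(S)\geq1$. Let $\hat\theta$ and $r$ be as in the last proof, for $\omega=\omega(S)$. For small $\delta$, \eqref{hinf} gives $\hat\theta_i\geq A\sqrt L/2$. On $\mathcal G$, \eqref{resid} gives $|\ip rz|\leq C\sqrt L$ for every atom $z$. The same bound holds for $z=u_i$, because $r\perp c_i$.

Take any $\theta$ supported on $S$, and expand
\[
y=\sum_i\hat\theta_ic_i-V\theta=\sum_zy_z\,z
\]
over the $u_i$ and the atoms. Put $\|y\|^2=\sum_zy_z^2$. At most $8s$ atoms occur, and the $u_i$ are orthogonal to them and have Gram matrix $I+\one\one^T$. Hence $|y|^2\geq(1-o(1))\|y\|^2$.

In a regular layer $i$ the only column of $S$ is $c_i$, and its net coefficient in $y$ is $y_{u_i}$. So
\[
y'=y-\sum_{i\text{ regular}}y_{u_i}c_i
\]
is a combination of at most $7k$ vectors, each of which is a $c_i$ or a column of $S$. Its expansion has at most $28k$ nonzero coefficients, and $\|y'\|\leq3\|y\|$. Since $r\perp c_i$, we have $|\ip ry|=|\ip r{y'}|\leq C\sqrt{kL}\,\|y\|$. It follows that
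\begin{equation}\label{rss}
|Y-V\theta|^2=|r+y|^2\geq|r|^2-CkL+\tfrac12\|y\|^2 .
\end{equation}

It remains to bound $\|y\|$ from below. If layer $i$ is empty, then $y_{u_i}^2=\hat\theta_i^2\geq A^2L/4$. If $i$ is counted by $k_3$, let $\theta_i$ be the coefficient of its column and $\xi$ the left link of that column. The atom $\xi$ occurs neither in $\omega(S)$ nor in any other column of $S$, so
\[
y_\xi^2+y_{u_i}^2=\delta^2\theta_i^2+(\hat\theta_i-\theta_i)^2\geq\delta^2\hat\theta_i^2/2\geq\delta^2A^2L/8 .
\]
Different layers use different coefficients here. Thus $\|y\|^2\geq\delta^2A^2L(k_2+k_3)/8$. Minimizing~\eqref{rss} over $\theta$ and inserting the value of $A$, we get
\[
|P_SY|^2-Q(\omega(S))\leq CkL-4(2D+2)L(k_2+k_3).
\]
Since $|S|=s+k_1-k_2$, Lemma~\ref{lem:ratio} gives
\[
\log\frac{w(S)}{F(\omega(S))}\leq CkL-(2D+2)L(k_2+k_3)-DLk_1+(D+2)Lk_2\leq-(D-C)kL .\qedhere
\]
\end{proof}

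\section{Proof of Theorem~\ref{th:sharp}.}

In this section constants may depend on $D$, $\eta$ and $c_1$. Put $s=s^*$ and $a=\sqrt{DL}$. Let $J$ index $s$ columns of $V$ with Gram matrix
\[
\Sigma=I-\frac9{10s}\one\one^T ,
\]
whose eigenvalues are $1$ and $1/10$. The other columns are independent uniform unit vectors orthogonal to $V_J$ and $e_*$. Let $\gamma_j=c_1\lambda_n$ on $J$ and $\gamma_j=0$ elsewhere. By Lemma~\ref{lem:design} we can fix a realization that satisfies Assumption~\ref{a2} with $c'=1/16$.

Let $\beta_1=0$, and draw $\theta_j^0$, $j\in J$, independently and uniformly from $\{x:a\leq|x|\leq10a\}$. Then $\rho_n=0$. As before, it is enough to prove convergence under the joint law of $\theta^0$ and $\epsilon$. A single deterministic choice will serve all sequences $\ell_n$, because the only property of $\theta^0$ that we use beyond its length is~\eqref{ks} below. By~\eqref{split}, we must show that
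\begin{equation}\label{goal}
\sup_x\Pi_Y\{|T-x|\leq\sqrt n\,\ell_n\}\to0\quad\text{in probability}.
\end{equation}

\subsection{Reduction to one dimension.}

By Lemma~\ref{lem:contract}, replacing $|Z_k|$ by $\binom{p-1}k$ for all $k$ changes the posterior by $o_p(1)$ in total variation. After this change, the duplication formula gives
\[
\frac{p^{-Dk}f_k}{\binom{p-1}k}\ \propto\ \Big(\frac{\eta p^{-D}}{\sqrt\pi}\Big)^k\Gamma\Big(\frac k2+1\Big)\Gamma(p-k)=\int_0^\infty\!\!\int_0^\infty q^k\,e^{-x_1}x_2^{p-1}e^{-x_2}\,dx_1dx_2,
\]
where $q=\eta p^{-D}\sqrt{x_1/\pi}/x_2$. We treat $q$, and the variable $\zeta$ of~\eqref{scale}, as additional parameters.

Given $k\leq2s$, the variables $x_1$ and $x_2$ have gamma laws with shapes $k/2+1$ and $p-k$. Given $\mu$, the mean of $\zeta$ is $\eta/|\mu|$, as one sees by differentiating~\eqref{scale}. Moreover $|\mu^0|^2=(37+o_p(1))DsL$, so Lemma~\ref{lem:contract} lets us assume $|\mu|\geq\sqrt{sL}$. Hence, with posterior probability tending to one,
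\begin{equation}\label{range}
p^{-D-2}\leq q\leq p^{-D},\qquad\zeta\leq s^{-1/2}.
\end{equation}
It suffices to prove~\eqref{goal} conditionally on $(q,\zeta)$, uniformly over~\eqref{range}.

\medskip

Given $(q,\zeta)$, the posterior factorizes over $J$ and its complement. Put $\vartheta=\sqrt{1+\zeta}\,\theta_J$ and $y=V_J^TY/\sqrt{1+\zeta}$. On the model $S\subset J$, the density of $\vartheta$ is proportional to
\[
\det(\Sigma_{SS})^{1/2}\Big(\frac q{\sqrt{1+\zeta}}\Big)^{|S|}\exp\Big(y^T\vartheta-\frac{|\vartheta|^2}2+\frac9{20s}(\one^T\vartheta)^2\Big).
\]
The determinant lies in $[1/10,1]$. We drop it, which changes probabilities by a factor of at most $\sqrt{10}$.

Now use the Gaussian transform that is standard for Curie--Weiss models~\cite{en}. With an independent $N\sim\N(0,1)$, let
\begin{equation}\label{tdef}
t=\frac9{10s}\one^T\vartheta+\sqrt{\frac9{10s}}\,N .
\end{equation}
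Integrating out $(S,\vartheta)$ shows that $t$ has density proportional to $e^{\Phi(t)}$, where
\[
\Phi(t)=\sum_{j\in J}g(y_j+t)-\frac{5s}9t^2,\qquad g(x)=\log\left(1+e^{x^2/2-\Theta}\right),
\]
and $e^{-\Theta}=q\sqrt{2\pi/(1+\zeta)}$. By~\eqref{range}, $(D-1)L\leq\Theta\leq(D+3)L$.

\subsection{The free energy is flat.}

Let $F_0$ be the distribution function of $\theta_j^0+N$, and put
\[
\Phi_0(t)=s\int g(x+t)\,dF_0(x)-\frac{5s}9t^2 .
\]

\begin{lemma}\label{lem:flat}
For all $t$, we have $-\Phi_0''(t)\leq C\sqrt L\,(|\Phi_0'(t)|+1)$.
\end{lemma}

We first deduce the theorem. The vector $V_J^TY$ equals $\Sigma\theta^0+\Sigma^{1/2}z$ with $z\sim\N(0,I_s)$. Its entries are thus a sample from $F_0$ plus a common shift of size $O_p(\sqrt{L/s})$. The density of $F_0$ at $x$ is at most $C\min(L^{-1/2},|x|^{-1})$. So the shift, and the scaling by $(1+\zeta)^{-1/2}$, each change $F_0$ by $O_p(s^{-1/2})$ in the supremum norm. Let $F_s$ be the empirical distribution function of the $y_j$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
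\begin{equation}\label{ks}
\|F_s-F_0\|_\infty=O_p(s^{-1/2}),\qquad\sum_jy_j=O_p(\sqrt{sL}),
\end{equation}
uniformly over~\eqref{range}.

Let $\varsigma$ be the logistic function evaluated at $x^2/2-\Theta$. Then $x-g'(x)=x(1-\varsigma)$ has total variation $O(\sqrt L)$, and $g''(x)=\varsigma+x^2\varsigma(1-\varsigma)$ has total variation $O(L)$. Integrating by parts against $F_s-F_0$, we obtain
\[
\sup_t|\Phi'-\Phi_0'|=O_p(\sqrt{sL}),\qquad\sup_t|\Phi''-\Phi_0''|=O_p(L\sqrt s).
\]
With Lemma~\ref{lem:flat}, this gives $-\Phi''\leq C\sqrt L\,|\Phi'|+O_p(L\sqrt s)$ uniformly in $t$.

The density of $t$ has Gaussian tails. Writing $\E_t$ for integration against it, we see that its Fisher information satisfies
\[
\mathcal J=\E_t\,\Phi'(t)^2=-\E_t\,\Phi''(t)\leq C\sqrt{L\mathcal J}+O_p(L\sqrt s).
\]
So $\mathcal J=O_p(L\sqrt s)$. A density is bounded by the integral of the absolute value of its derivative, which is at most $\sqrt{\mathcal J}$.

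By~\eqref{tdef}, $T$ equals $B_nt$ up to a centered normal error with standard deviation $O(\lambda_n\sqrt s)=o(1)$, where $B_n$ is of order $\lambda_ns$. The conditional probability that $|T-x|\leq\sqrt n\,\ell_n$ is therefore at most
\[
C(\sqrt n\,\ell_n+1)\frac{\sqrt{\mathcal J}}{\lambda_ns}+o(1)=O_p\left(\frac{n\ell_n+\sqrt n}{s^{3/4}}\right)+o(1)=o_p(1),
\]
uniformly in $x$. This proves~\eqref{goal} and Theorem~\ref{th:sharp}.\qed

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Write $g(x)=x^2/2-\Theta+\bar g(x)$, where $\bar g(x)=\log(1+e^{\Theta-x^2/2})$. Integrating $g'$ over the two intervals that carry $\theta_j^0$ gives
\[
\Phi_0'(t)=\frac s{18a}\,\E\big[g(t+10a+N)-g(t+a+N)+g(t-a+N)-g(t-10a+N)\big]-\frac{10s}9t .
\]
The quadratic parts of the first and last terms contribute $20at\cdot s/(18a)=10st/9$, which cancels the final term exactly. As $g$ and $\bar g$ are even, what remains is
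\[
\Phi_0'(t)=-\frac s{18a}\big(H(t)-H(-t)\big),\qquad H(t)=\E\big[g(a+t+N)+\bar g(10a-t+N)\big].
\]
By symmetry we may take $t\geq0$.

Suppose first that $t\leq2a$. The event $|N|>4\sqrt L$ contributes $o(1/p)$ to $H(\pm t)$ and to $H'(\pm t)$. Off this event, since $D\geq D_0$,
\[
(a-t+N)^2/2\leq\Theta-2L,\qquad(10a+t+N)^2/2\geq\Theta+2L .
\]
Hence $0\leq H(-t)\leq1/p$. The inequality $u/(1+u)\leq\log(1+u)$ gives $|g'(x)|\leq|x|g(x)$ and $|\bar g'(x)|\leq|x|\bar g(x)$. So $|H'(\pm t)|\leq C\sqrt L\,H(\pm t)+1/p$. As $s\leq p$, these bounds give $|\Phi_0''(t)|\leq C\sqrt L\,(|\Phi_0'(t)|+1)$.

Now let $t\geq2a$. The function $\E\bar g(x+N)$ is even and decreasing in $|x|$, while $\E g(x+N)$ is even and convex. Hence
\[
H(t)-H(-t)\geq\E g(3a+N)-\E g(a+N)\geq9a^2/2-\Theta-1\geq a^2,
\]
and $|\Phi_0'(t)|\geq sa/18$. Since $g$ is convex, $-\Phi_0''(t)\leq10s/9$. The claimed inequality follows.
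\end{proof}

\end{document}
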